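# "I Do Not Know" Is What You Need: The Sample Cost of Never Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibias has argued that optimisation methods cannot escape catastrophic forgetting and, separately, that learning methods should be able to answer "I do not know". This paper asks whether that answer cures forgetting, and at what price. It considers every method that fits each new example and stays unchanged when the example already has zero loss, with no limit on architecture, memory or computation. With "I do not know", counted as an error, every class of VC dimension $d$ can be learned without forgetting, with error $O(\sqrt{d/n})$ after a prescribed number $n$ of examples. For halfspaces this is optimal, although the data have no noise. A new combinatorial parameter, the constellation number, splits all VC classes in two. If it is infinite, the optimal error is $\Theta(1/\sqrt n)$, and no single method has worst-case error tending to zero. If it is finite, a single method has error $O(\log n/(n\log\log n))$, and for some classes this rate is optimal.

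## I. Introduction

A continual learner is expected to keep what it has learned and to generalise beyond it. Ibias [1] argues that methods guided by a loss function cannot do both. In that work, forgetting means any change of output on a learned input. A lookup table never forgets but does not generalise, and the proposed way out is to model every input received. In its discussion, the same work asks for methods that can say "I do not know", for reasons of reliability.

This paper connects the two themes. *If an optimisation method may say "I do not know", what can it learn without ever forgetting, and how many examples does it need?*

The argument in [1] uses the step that different weights change the output on every input. This fails for general weighted mappings, and it is not used here. We rely on another feature of optimisation: an example with zero loss causes no update. The method therefore has no record of the examples that it answered correctly. Any of its current answers might belong to such an example, so it must keep that answer until the data refute it. Saying "I do not know" postpones this commitment.

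The value of postponing is governed by the VC dimension $d$ and by a parameter $\kappa$, which we call the constellation number. The results are as follows, with constants depending on the class.

| Class | Optimal error after $n$ examples | Can one method make the worst-case error tend to 0? |
|---|---|---|
| $\kappa<\infty$ | $O\big(\frac{\log n}{n\log\log n}\big)$, tight for some classes | Yes |
| $\kappa=\infty$, $d<\infty$ | $\Theta(1/\sqrt n)$ | No |
| $d=\infty$ | At least $1/2$ | No |

Halfspaces in $\mathbb R^p$, with $p\ge2$, lie in the second row. A method that records every input reaches error $\varepsilon$, without forgetting, from $O(p/\varepsilon)$ examples. An optimisation method that never forgets needs $\Theta(p/\varepsilon^2)$ examples if it may say "I do not know". If it may not, its worst-case error never falls below $1/2$.

Section II reviews earlier work and Section III defines the objects. Section IV proves the lower bounds for infinite $\kappa$, and Section V gives the matching method. Section VI treats finite $\kappa$. Section VII discusses the scope of the results, and Section VIII concludes.

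## II. Related Work

Catastrophic forgetting was identified by McCloskey and Cohen [2]. Three lines of theory are close to our question.

The first studies obstacles to continual learning. Knoblauch, Husain and Diethe studied its memory and computational costs, in work recently corrected by two of the authors [3]. Chen, Papadimitriou and Peng proved memory lower bounds [4]. Evron et al. analysed the forgetting of particular update rules for linear classifiers [5]. These obstacles disappear for a suitable method with unlimited resources. The lower bounds below do not.

The second studies methods that update only on mistakes, called conservative or passive [6], [7]. When forgetting is allowed, $O(d\,\mathrm{polylog}(1/\varepsilon))$ random mistakes suffice for every VC class [8]. The classical method of this kind that never forgets is the closure algorithm for intersection-closed classes [9]. Hanneke [10] showed that embeddability in such a class of finite VC dimension, up to relabelling, is measured by a variant of the star number [11].

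The third studies abstention. A reliable learner answers only when all consistent concepts agree [12], [13]. It never forgets, but it fails on classes with infinite star number. Edelman and Goel proved a square-root lower bound for abstention under adversarially injected examples [14]. Their bound comes from the injections, whereas our Theorem 3 concerns independent examples only.

Several tools are borrowed. Constellations, and the deletion argument in Lemma 5, are modelled on the pseudo-cubes of multiclass and list learning [15], [16]. The property that one example in every $k$ can be guessed from the others follows the pattern of inference dimension [17] and certificate dimension [14]. Lemma 6 uses the standard passage from minimax boosting to sample compression [18], [19].

Neither the closure algorithm nor reliable abstention learns halfplanes. To our knowledge, the cost of never forgetting for conservative methods with abstention has not been studied, and the characterisation and rates below are new.

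## III. Optimisation Methods

Let $I$ be an input set and $H\subseteq\{0,1\}^I$ a nonempty class of concepts. An *example* is a pair $z=(x,y)\in I\times\{0,1\}$. Its *flip* is $\bar z=(x,1-y)$, and $\bar T$ is the set of flips of a set $T$. A collection of examples is *realisable* if some concept agrees with all of them.

A *task* is a distribution on examples with finite realisable support. Finiteness avoids questions of measurability, and no bound depends on the size of the support. A mapping $M:I\to\{0,1,?\}$ *fits* $(x,y)$ if $M(x)=y$.

**Definition 1.** A *method* $P$ consists of a set $W$ of weights, an initial weight, a mapping $M_w:I\to\{0,1,?\}$ for each $w\in W$, and an update rule $(w,z)\mapsto U(w,z)\in W$. It is *loss-driven* if $U(w,z)=w$ whenever $M_w$ fits $z$.

The set $W$ is arbitrary. A weight is the whole state of the method, including any buffer or counter. We write $M_t$ for the mapping after $t$ examples.

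**Definition 2.** A method *forgets* on a sequence $z_1,z_2,\dots$ if $M_t$ does not fit $z_s$ for some $s\le t$. It is *retentive* if it is loss-driven and forgets on no realisable sequence.

For methods that fit each example on arrival, this is the notion of forgetting in [1]. The sequence may consist of several training sets in succession, each repeated for any number of epochs.

**Definition 3.** Given a task $D$, let $\mathrm{err}_D(M)$ be the probability that $M$ does not fit a draw from $D$. For training on independent draws from $D$, let
$$e_n(P,D)=\mathbb E\,\mathrm{err}_D(M_n),\qquad \varepsilon_n(P)=\sup_D e_n(P,D).$$
The optimal error $\varepsilon_n^*(H)$ is the infimum of $\varepsilon_n(P)$ over retentive methods.

Thus "?" counts as an error, and the best method may depend on $n$. Our methods are deterministic. The lower bounds also hold, with the same proofs, when the method is chosen at random before training.

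Let us record two consequences of the definitions. The first is that answers are commitments.

**Lemma 1.** *Given a retentive method trained on $z_1,\dots,z_t$, suppose that $M_s$ fits $z$ for some $s\le t$, and that $\{z_1,\dots,z_t,z\}$ is realisable. Then $M_t$ fits $z$. In particular, $e_n(P,D)$ is nonincreasing in $n$.*

*Proof.* Insert $z$ after position $s$. It causes no update, so the final mapping is still $M_t$. The new sequence is realisable, so $M_t$ fits $z$. ∎

The second is that a retentive method cannot tell how much time has passed.

**Lemma 2.** *Given a retentive method $P$ and an example $z_0$, let $P'$ be $P$ started from the weight reached after $z_0$. If the support of a task $D$ is realisable together with $z_0$, then for $1\le t\le n$,*
$$e_t(P',D)\le \frac{8n}{t}\,\varepsilon_n(P).$$

*Proof.* Train $P$ on the mixture $(1-\lambda)\delta_{z_0}+\lambda D$, with $\lambda=t/(2n)$. With probability at least $1/2$, the first draw comes from the first component. Later copies of $z_0$ then have no effect, so the run is that of $P'$ on $B\sim\mathrm{Bin}(n-1,\lambda)$ draws from $D$. Markov's inequality gives $\Pr(B\le t)\ge1/2$. By Lemma 1, $\varepsilon_n(P)\ge\frac\lambda4 e_t(P',D)$. ∎

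A commitment is harmful when other examples cannot refute it. This is what happens on a star [11].

**Definition 4.** A finite set $Z$ of examples is a *star over* $S$ if $S\cup Z$ is realisable and, for each $z\in Z$, so is $S\cup(Z\setminus\{z\})\cup\{\bar z\}$. A *star* is a star over the empty set.

The inputs of a star over $S$ are distinct and do not occur in $S$. Any subset of it is a star over any subset of $S$.

**Definition 5.** A *constellation of order $k$* consists of random examples $z_1,\dots,z_k$ and random $k$-element sets of examples $T_1,\dots,T_k$, with finitely many possible values. Writing $z_{-i}$ for the tuple without $z_i$, we require for every $i$ that:

1. $\bar T_i$ is a star over $z_{-i}$;
2. conditionally on $(z_{-i},T_i)$, the example $z_i$ is uniform on $T_i$.

The *constellation number* $\kappa(H)$ is the supremum of the orders of constellations, or $0$ if there is none.

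The set $\{z_1,\dots,z_k\}$ is then a star. Each of its inputs, seen from the others, also looks like a random member of a star with the opposite labels.

**Example 1.** Halfplanes have $\kappa=\infty$. We place small concave arcs along a parabola, in the manner of the Erdős–Szekeres cups and caps. For small $\nu>0$ and $i,j\in[k]$, let
$$x_{ij}=(i+\nu j,\ i^2+2i\nu j-\nu^2j^2),\qquad T_i=\{(x_{ij},0):j\in[k]\}.$$
Give label 1 to the points below a line. All of block $i$ is below the line $s\mapsto i^2+2i(s-i)$. The height of $x_{il}$ above the line
$$s\mapsto i^2+(2i-2\nu j)(s-i)+\nu^2(j^2-\tfrac12)$$
is $\nu^2(\frac12-(j-l)^2)$, which is positive exactly when $l=j$. As $\nu\to0$, the height of any other block $i'$ above these lines tends to $(i-i')^2>0$. Hence, for small $\nu$, independent uniform choices $z_i\in T_i$ form a constellation.

## IV. The Price of Never Forgetting

Let us start with methods that always answer.

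**Theorem 1.** *Given a class with $\kappa=\infty$, every retentive method that never outputs "?" has $\varepsilon_n(P)\ge1/2$ for all $n$.*

*Proof.* Take a constellation of order $N$ and an independent uniform index $i$. Consider the uniform tasks on $\{z_1,\dots,z_N\}$ and on $\bar T_i$. Their test examples are distributed as $z_i$ and $\bar z_i$. The initial mapping fits exactly one of these, so the two expected initial errors sum to 1.

Both supports are stars. By Lemma 1, an initial error on either persists until that very example is drawn. Thus $2\varepsilon_n(P)\ge1-2n/N$. Let $N\to\infty$. ∎

With "?", a method can choose when to commit. To show that no choice is good, we need a symmetry.

**Lemma 3.** *Let $i$ be uniform on $[N]$. Given $i$, draw a test index $j$ and some sample indices independently and uniformly from $[N]\setminus\{i\}$. Suppose that the number of sample indices is at most $t$ and is chosen independently. If a random set $Y\subseteq[N]$ is conditionally independent of $(i,j)$ given the sample indices, then*
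$$\Pr(i\in Y)\ge\Pr(j\in Y)-\frac t{N-1}.$$

*Proof.* The index $j$ occurs in the sample with probability at most $t/(N-1)$. On the complementary event, the joint law is invariant under exchanging $i$ and $j$. ∎

To capture the dependence on dimension, let $H^r$ be the class on $r$ disjoint copies of $I$ that uses an arbitrary concept of $H$ on each copy.

**Theorem 2.** *Given a class with $\kappa(H)=\infty$, a retentive method $P$ for $H^r$, and integers $u,n\ge m\ge2r$, we have*
$$\frac{64u}{m}\,\varepsilon_u(P)+\frac{32m}{r}\,\varepsilon_n(P)\ge1.\tag{1}$$
*Consequently, $\varepsilon_n^*(H^r)\ge\frac1{128}\sqrt{r/n}$ for $n\ge4r$, and no retentive method for $H$ has $\varepsilon_n(P)\to0$.*

*Proof.* Take a constellation $(z_0,z_1,\dots,z_N)$ of order $N+1$, and condition on a value of $z_0$. Both properties in Definition 5 remain valid for $i\ge1$. In each copy $a\in[r]$, take an independent realisation of this conditioned constellation and an independent uniform index $i_a\in[N]$. Put $\eta=r/m\le1/2$, and define the random task
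$$D=\frac1r\sum_{a=1}^r\Big[(1-\eta)\,\mathrm{Unif}\{z^a_j:j\in[N]\setminus\{i_a\}\}+\eta\,\mathrm{Unif}\big(\bar T^a_{i_a}\big)\Big].\tag{2}$$
Call the two parts of each summand its *background* and its *star*. Place $z_0$ in the first copy, and train the method $P'$ of Lemma 2 on $D$. Let $e_t$ be its error at time $t$, averaged over everything.

Let $C_a$ be the event that none of the first $m$ draws uses the star of copy $a$. This event depends only on the choices of mixture components, and $\Pr(C_a)=(1-1/m)^m\ge1/4$. Put
$$\pi=\frac1r\sum_a\Pr\big(C_a,\ M_m\text{ fits }z^a_{i_a}\big).$$

Apply Lemma 3 in copy $a$, with $Y=\{l:M_m\text{ fits }z_l^a\}$ on $C_a$ and $Y=\emptyset$ otherwise. The lemma applies because, on $C_a$, the index $i_a$ affects training only through the sampled background indices. The error on the backgrounds gives
$$e_m\ge\frac12\Big(\frac14-\pi-\frac m{N-1}\Big).$$

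Now condition on the indices, backgrounds and stars in (2). Then $z^a_{i_a}$ is uniform on $T^a_{i_a}$ and independent of the training draws. Its flip is therefore a test example for the star of copy $a$, and it occurs among the first $n$ draws with probability at most $n/N$. If the flip does not occur, then $z^a_{i_a}$ is realisable together with $z_0$ and all those draws. In that case, by Lemma 1, $M_n$ fits $z^a_{i_a}$ whenever $M_m$ does, and so errs on its flip. Hence
$$e_n\ge\eta\,(\pi-n/N).$$

Thus $2e_m+e_n/\eta\ge\frac14-o(1)$ as $N\to\infty$. Lemma 2 gives $e_m\le8u\,\varepsilon_u(P)/m$ and $e_n\le8\varepsilon_n(P)$, which proves (1).

For the first consequence, take $u=n$ and $m=\lceil\sqrt{rn}\rceil\le2\sqrt{rn}$. For the second, take $r=1$ and $u=m$. If the errors tended to zero, we could fix $m\ge2$ with $\varepsilon_m(P)<1/128$ and let $n\to\infty$, contradicting (1). ∎

One may suspect that this bound comes from forbidding forgetting on every sequence. However, the square-root rate persists when forgetting only has to be unlikely on independent data.

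**Theorem 3.** *Given a class with $\kappa=\infty$, let $P$ be loss-driven. Suppose that, for every task, $P$ forgets on an infinite sequence of independent draws with probability at most $\varphi=10^{-3}$. Then $\varepsilon_n(P)\ge1/(400\sqrt n)$ for all $n$ above an absolute constant.*

*Proof.* Write $\varepsilon=\varepsilon_n(P)$. Use (2) with $r=1$ and $m=\lceil\sqrt n\rceil$, and put $z=z^1_{i_1}$. Let $M_t$ be the mappings of $P'$ on draws from $D$. Let $K$ be the event that all of them fit $z_0$.

Couple this run with that of $P$ on $(1-\lambda)\delta_{z_0}+\lambda D$, where $0<\lambda\le1/2$. If the first draw is $z_0$, the two runs agree until $z_0$ is forgotten. Hence $\Pr(K^c)\le2\varphi$. Also, for an independent $B\sim\mathrm{Bin}(n-1,\lambda)$,
$$\varepsilon\ge\tfrac\lambda2\,\mathbb E\big[1_K\,\mathrm{err}_D(M_B)\big].\tag{3}$$

First choose $\lambda$ uniformly in $[\frac m{8n},\frac m{4n}]$. Markov's inequality gives $\Pr(B<m)\ge3/4$. Since $\int_0^1\binom{n-1}t\lambda^t(1-\lambda)^{n-1-t}d\lambda=1/n$, we also have $\Pr(B=t)\le8/m$ for every $t$. By (3), $M_B$ fails on a fresh background example with probability at most $32n\varepsilon/m+2\varphi$. The event $C_1\cap\{B<m\}$ has probability at least $3/16$. Applying Lemma 3 on this event gives, as $N\to\infty$,
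$$\Pr(B<m,\ M_B\text{ fits }z)\ge\tfrac3{16}-32n\varepsilon/m-2\varphi-o(1).$$

Next take an independent $B'\sim\mathrm{Bin}(n-1,\frac12)$. The star has mass $1/m$ and $\bar z$ is a test example for it. Thus (3) gives $\Pr(M_{B'}\text{ fits }z)\le4m\varepsilon+2\varphi$.

Let $F_t$ be the event that $M_t$ fits $z$, some $M_{t'}$ with $t<t'<n$ does not, and $\bar z$ is absent from the first $n$ draws. Since $32n/m+4m\le40\sqrt n$, the preceding bounds give
$$\frac8m\sum_{t<m}\Pr(F_t)\ge\Pr(B<m,F_B)\ge\tfrac3{16}-40\sqrt n\,\varepsilon-4\varphi-\Pr(B'<m)-o(1).$$

Finally, let $\tilde D$ be $D$ conditioned on not drawing $\bar z$. By the star property,
$$\tfrac12\delta_{z_0}+\tfrac1{2m}\delta_z+\tfrac12\big(1-\tfrac1m\big)\tilde D$$
is a task. For each $t<m$, with probability at least $1/(8m)$ its first draw is $z_0$ and its first copy of $z$ follows exactly $t$ draws from $\tilde D$. These events are disjoint, and they are independent of the values of the draws from $\tilde D$.

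If those values satisfy $F_t$, then $P$ forgets. Otherwise the copies of $z$ and the later copies of $z_0$ would cause no update, and the run would reach $M_{t'}$, which does not fit $z$. Replacing $D$ by $\tilde D$ cannot decrease the probability of $F_t$. Averaging over the random task, we get $\varphi\ge\frac1{8m}\sum_{t<m}\Pr(F_t)$.

Letting $N\to\infty$ yields $40\sqrt n\,\varepsilon\ge\frac3{16}-68\varphi-\Pr(B'<m)$, which exceeds $1/10$ for large $n$. ∎

## V. Saying "I Do Not Know"

Both of our upper bounds use one method, which collects examples on which it abstains and then commits to some guesses.

A *guessing rule of size $m$* assigns a set $F(B)$ of examples to each realisable $m$-element set $B$. It has *defect $c$* if every realisable $(m+1)$-element set $S$ contains at most $c$ examples $z$ with $z\notin F(S\setminus\{z\})$.

**Definition 6.** Given rules $F_1,F_2,\dots$ of sizes $m_1,m_2,\dots$, the *staged method* keeps a record $R$, a batch $B$, a stage number $j$ and a table $\gamma:I\to\{0,1,?\}$. Initially $R=B=\emptyset$, $j=1$ and $\gamma\equiv{?}$.

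On input $x$, it answers "?" if $\gamma(x)={?}$. Otherwise it answers $\gamma(x)$ if $R\cup\{(x,\gamma(x))\}$ is realisable, and $1-\gamma(x)$ if not. It updates only on an example $(x,y)$ that it does not fit:

1. Add $(x,y)$ to $R$.
2. If $\gamma(x)={?}$, set $\gamma(x)=y$ and add $(x,y)$ to $B$.
3. If now $|B|=m_j$, end the stage. For every input that occurs in $F_j(B)$ and still has entry "?", enter a label with which it occurs, preferring 0. Then empty $B$ and increase $j$.

This method is retentive. After an update it fits the new example. A correct entry of $\gamma$ is never refuted on a realisable sequence, and a refuted entry stays refuted as $R$ grows.

The method does not see repetitions, so its batches are not independent samples. The next lemma shows that this costs only a constant factor.

**Lemma 4.** *Given a rule $F$ of size $m$ and defect $c$, let $B$ consist of the first $m$ distinct draws from a task $Q$. The expected $Q$-mass outside $B\cup F(B)$ is at most $3c/m$. If the support has fewer than $m$ elements, this mass is taken to be zero.*

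*Proof.* Let the draws arrive as a Poisson process of rate 1. Let $S_t$ be the set seen by time $t$, and let $\tau_l\le\infty$ be the time at which its size reaches $l$. Write $q_z=Q(z)$ and $u(S)=1-Q(S)$.

The process leaves a set $B_0$ at rate $u(B_0)$. Hence, if $|B_0|=m$ and $z\notin B_0$ is in the support,
$$\Pr(B=B_0)=u(B_0)\int_0^\infty\Pr(S_t=B_0)\,dt,\qquad \Pr(S_t=B_0)=\frac{\Pr(S_t=B_0\cup\{z\})}{e^{q_zt}-1}.$$
Grouping terms by $S=B_0\cup\{z\}$, the expected mass equals
$$\sum_{|S|=m+1}\ \sum_{\substack{z\in S\\ z\notin F(S\setminus\{z\})}}\int_0^\infty\Pr(S_t=S)\,\frac{u(S)q_z+q_z^2}{e^{q_zt}-1}\,dt.$$
Since $e^v-1\ge\max(v,v^2/2)$, the fraction is at most $u(S)/t+2/t^2$. Moreover, $\sum_S\Pr(S_t=S)u(S)$ is the density of $\tau_{m+2}$, and $\sum_S\Pr(S_t=S)\le\Pr(\tau_{m+1}\le t)$. The expected mass is therefore at most
$$c\,\mathbb E[1/\tau_{m+2}]+2c\,\mathbb E[1/\tau_{m+1}].$$
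Both times are at least the time of the $(m+1)$-th draw, whose reciprocal has mean $1/m$. ∎

**Theorem 4.** *Given a class of VC dimension $1\le d<\infty$, we have $\varepsilon_n^*(H)\le5\sqrt{d/n}$ for all $n$.*

*Proof.* The one-inclusion theorem of Haussler, Littlestone and Warmuth [20] provides, for every $m$, a rule of size $m$ and defect $d$ whose values are graphs of functions $I\to\{0,1\}$. Use this rule in the staged method, which then never abstains after its first stage.

At most $m$ training draws receive the answer "?", and the probability of that answer never increases. Thus this probability is at most $m/n$ at time $n$. By Lemma 4, the wrongly guessed examples have expected mass at most $3d/m$. Take $m=\lceil\sqrt{3dn}\rceil$. ∎

**Corollary 1.** *If $d<\infty$ and $\kappa=\infty$, then $\varepsilon_n^*(H)=\Theta(1/\sqrt n)$. For halfspaces in $\mathbb R^p$, with $p\ge2$ and $n\ge4p$, the optimal error is $\Theta(\sqrt{p/n})$, with absolute constants.*

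*Proof.* The first claim combines Theorems 2 and 4. Halfspaces have VC dimension $p+1$, and Example 1 settles $p=2$. For $p\ge3$, let $H$ be the class of halfplanes and $r=\lfloor p/3\rfloor$. Send the point $x$ of copy $a$ to the vector with $(x,1)$ in its $a$-th triple of coordinates and zeros elsewhere. Halfspaces realise all of $H^r$ on these vectors, so Theorem 2 applies. ∎

If $d=\infty$, uniformly random labels on a large shattered set give the usual bound $\varepsilon_n^*(H)\ge1/2$.

## VI. Exploring Classes Without Large Constellations

It remains to show that constellations are the only cause of the square-root rate. Without them, a method can make guesses that are easy to refute when they are wrong.

**Definition 7.** A set $G$ of examples is *$s$-safe over $S$* if $|T|\le s$ whenever $T\subseteq G$ and $\bar T$ is a star over $S$.

Safety is preserved when $S$ grows.

### A. Safe Guesses

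**Lemma 5.** *Given $k\ge2$ with no constellation of order $k$, one can assign a set $G(\sigma)$ to every realisable $(k-1)$-tuple $\sigma$ so that:*

1. *$G(\sigma)$ is $k^2$-safe over $\sigma$;*
2. *every realisable $k$-tuple has an index $i$ with $z_i\in G(z_{-i})$.*

*Proof.* Introduce a variable $f(\sigma,z)\ge0$ for every realisable $(k-1)$-element set $\sigma$ and every example $z$. Consider the inequalities
$$\sum_{z\in Z}f(Z\setminus\{z\},z)\ge1\quad\text{for each realisable $k$-element set }Z,\tag{4}$$
$$\sum_{z\in T}f(\sigma,z)\le k\quad\text{whenever $\bar T$ is a star over }\sigma.\tag{5}$$
Suppose that a finite subsystem is infeasible. Farkas' lemma gives finitely many nonnegative integers $\alpha_Z,\beta_{\sigma,T}$ such that
$$\sum\alpha_Z>k\sum\beta_{\sigma,T},\qquad \alpha_Z\le\sum_{T\ni z}\beta_{Z\setminus\{z\},T}\quad(z\in Z).$$

Create $\alpha_Z$ *vertices* of type $Z$ and $\beta_{\sigma,T}$ *edges* of type $(\sigma,T)$. For each pair $z\in Z$, attach the vertices of type $Z$, *through $z$*, to distinct edges of types $(Z\setminus\{z\},T)$ with $z\in T$. The second inequality makes this possible. The vertices on an edge of type $(\sigma,T)$ are attached through distinct elements of $T$.

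While some edge holds fewer than $k$ vertices, delete it together with those vertices. By the first inequality, some vertices survive. All $k$ edges of a survivor survive, and each of them holds at least $k$ survivors.

Choose a survivor uniformly, and order its type uniformly as $(z_1,\dots,z_k)$. Let $e_i$ be its edge through $z_i$, and let $V_i$ be the set of elements through which survivors are attached to $e_i$. Given $(z_{-i},e_i)$, the example $z_i$ is uniform on $V_i$. Let $T_i$ consist of $z_i$ and a uniform choice of $k-1$ other elements of $V_i$. Then $\bar T_i$ is a star over $z_{-i}$, and $z_i$ is uniform on $T_i$ given $(z_{-i},T_i)$. This is a constellation of order $k$, a contradiction.

Thus every finite subsystem has a solution. Truncation at 1 preserves (4) and (5), so compactness of a product of unit intervals gives a solution of the whole system.

Let $G(\sigma)$ contain the entries of $\sigma$ and, if they are distinct, every $z$ with $f(\sigma,z)\ge1/k$. Inequality (5) gives the first property. Inequality (4) gives the second for tuples with distinct entries, and the second is immediate for tuples with a repetition. ∎

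These guesses are only guaranteed to cover a fraction $1/k$ of a task. Taking unions would improve coverage at the expense of safety. Voting improves coverage while keeping the safety bound independent of the batch size.

**Lemma 6.** *Given $k$ as in Lemma 5, there is $m_0\ge4$ such that, for every $m\ge m_0$, some rule $F$ of size $m$ has defect $\sqrt m/3$ and has $F(B)$ $4k^3$-safe over $B$ for every $B$.*

*Proof.* Let $\xi$ be a realisable $m$-tuple. For any distribution $Q$ on its entries, Lemma 5 and symmetry give $\mathbb E_{\sigma\sim Q^{k-1}}Q(G(\sigma))\ge1/k$. By the minimax theorem, some distribution on $(k-1)$-tuples $\sigma$ of entries puts each entry in $G(\sigma)$ with probability at least $1/k$.

Draw $\ell=\lceil8k\ln(2m)\rceil$ tuples from this distribution. By the Chernoff bound, a given entry is covered fewer than $\ell/(2k)$ times with probability at most $e^{-\ell/(8k)}\le1/(2m)$. We can therefore fix $\sigma_1,\dots,\sigma_\ell$ such that
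$$\Gamma(\xi)=\{z: z\in G(\sigma_l)\text{ for at least }\ell/(2k)\text{ indices }l\}$$
contains every entry of $\xi$. If $T\subseteq\Gamma(\xi)$ and $\bar T$ is a star over $\xi$, then
$$|T|\,\frac{\ell}{2k}\le\sum_l|T\cap G(\sigma_l)|\le\ell k^2.$$
Thus $\Gamma(\xi)$ is $2k^3$-safe over $\xi$.

The set $\Gamma(\xi)$ is determined by a list of $b=(k-1)\ell$ entries of $\xi$. Let $m\ge2b$, let $Q$ be any task, and let $\xi\sim Q^m$. A union bound over lists of positions gives
$$\Pr\big(Q(\Gamma(\xi)^c)>v\big)\le m^b(1-v)^{m-b}.$$
Integrating over $v$ gives $\mathbb E\,Q(\Gamma(\xi)^c)=O(k^2\log^2m/m)$.

Let $F(B)$ contain the examples that lie in $\Gamma(\xi)$ with probability at least $1/2$ when $\xi$ is uniform on $B^m$. The same counting argument shows that $F(B)$ is $4k^3$-safe over $B$.

To bound the defect, let $Q$ be uniform on a realisable set $S$ of size $m+1$. A given $z\in S$ is absent from $\xi\sim Q^m$ with probability at least $1/e$, and then $\xi$ is uniform on $(S\setminus\{z\})^m$. Hence each $z\notin F(S\setminus\{z\})$ contributes at least $1/(2e(m+1))$ to $\mathbb E\,Q(\Gamma(\xi)^c)$. The defect is therefore $O(k^2\log^2m)$, which is at most $\sqrt m/3$ for large $m$. ∎

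### B. One Method for Every Sample Size

**Theorem 5.** *Given a class with $\kappa<\infty$, some retentive method satisfies*
$$\varepsilon_n(P)=O\Big(\frac{\log n}{n\log\log n}\Big),$$
*with a constant depending only on $\kappa$.*

*Proof.* Put $k=\max(2,\kappa+1)$. Use the staged method with the rules of Lemma 6 and sizes $m_j=\max(m_0,\lceil\sqrt j\rceil)$. Fix a task $D$. Let $A_t$ be the set of its examples answered with "?" at time $t$, and put $a_t=\mathbb E\,D(A_t)$. Let $J_t$ be the number of completed stages.

Suppose that stage $j$ starts with abstention set $A$. Its batch consists of the first $m_j$ distinct draws from $D(\cdot\mid A)$. By Lemma 4, the stage multiplies the abstention mass by a factor with conditional expectation at most
$$m_j^{-1/2}\le\min(1/2,\ j^{-1/4}).\tag{6}$$
If a stage never ends, we assign mass zero to its end and to the ends of all later stages.

*Number of stages.* By (6), the expected abstention mass at the end of stage $b$ is at most $(b!)^{-1/4}$. Every later stage needs a draw from that set. Hence $\mathbb EJ_n\le b+n(b!)^{-1/4}$. Taking the least $b$ with $b!\ge n^4$ gives
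$$\mathbb EJ_n=O(\log n/\log\log n).\tag{7}$$

*Abstentions.* The expected number of draws answered with "?" during $(t,t+u]$ is at least $u\,a_{t+u}$. Each such draw belongs to one of the stages $J_t+1,\dots,J_t+b+1$, or arrives after all of them have ended. The last $b$ of these stages start after time $t$, so (6) gives
$$u\,a_{t+u}\le(b+1)\,\mathbb E\,m_{J_t+b+1}+u\,2^{-b}a_t.$$
With $t=0$, $u=n$ and $b=\lceil\log_2n\rceil$, this yields $na_n=O(\log^{3/2}n)$. Now take $t=u=n$ and $b=\lceil2\log_2\log_2n\rceil$. The last term is then bounded. Jensen's inequality and (7) bound the first term, giving
$$n\,a_{2n}=O\big(\sqrt{\log n}\,\log\log n\big).\tag{8}$$

*Wrong answers.* Condition on the run up to time $t$, with record $R_t$. Let $V$ be the set of examples of $D$ that then receive the wrong label. The flip of each was guessed at the end of one of the $J_t$ completed stages. By safety, a star over $R_t$ contained in $V$ has at most $4k^3J_t$ elements.

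Consider the next $t$ draws and one test draw. Call one of these $t+1$ positions *free* if its example lies in $V$, and its flip is realisable together with $R_t$ and the examples of $V$ at the other positions. Free positions carry distinct examples, which form a star over $R_t$. By symmetry, the test position is free with probability at most $4k^3J_t/(t+1)$.

Each of the $t$ training draws that lies in $V$ is either recorded or already implied by the record. If the test example lies in $V$ and is still answered wrongly at time $2t$, its flip is realisable together with $R_{2t}$. Its position is therefore free. Examples fitted at time $t$ remain fitted, so
$$e_{2t}(P,D)\le a_t+\frac{4k^3\,\mathbb EJ_t}{t+1}.$$
The theorem follows from (7), (8) and the monotonicity of $a_t$ and $e_t$. ∎

### C. A Class That Attains the Rate

The factor $\log n/\log\log n$ counts the rounds of commitment. We now build a class on which each round can leave an error that no other example corrects.

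The inputs are the nonempty finite sequences of positive integers. The *parent* $x^-$ is $x$ without its last entry. A sequence is *left of* another if they differ at some common position and it is smaller at the first such position. This relation is transitive, and it is preserved by extending either sequence.

For an infinite sequence $\theta$, let $h_\theta(x)=1$ exactly when $x$ is a prefix of $\theta$ or $\theta$ is left of $x^-$. The class $H_*$ consists of all $h_\theta$, together with the functions obtained from an $h_\theta$ by changing its value to 0 at one prefix of $\theta$.

**Theorem 6.** *The class $H_*$ has $\kappa\le60$ and*
$$\varepsilon_n^*(H_*)=\Theta\Big(\frac{\log n}{n\log\log n}\Big).$$

*Proof.* *The constellation number.* If $x^-$ is left of $x'^-$, then $h(x)\le h(x')$ for every $h\in H_*$. Two such inputs cannot have equal labels in a star. Thus the parents of the equally labelled inputs of a star form a chain in the prefix order.

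For an input $v$, consider the inputs whose parents are proper prefixes of $v$. Label them 1 if they are prefixes of $v$ and 0 otherwise, and call the resulting set $G_v$. We claim that a star contains at most five elements of $\bar G_v$.

The elements of $\bar G_v$ labelled 0 have inputs that are prefixes of $v$. Suppose that a star contains four of them, $x_1,\dots,x_4$ in increasing length. Some concept, with sequence $\theta$, is then 1 at $x_3$ and 0 at the other three. If $x_3$ is a prefix of $\theta$, two prefixes of $\theta$ have value 0, which is impossible. Otherwise $\theta$ is left of $x_3^-$, which forces value 1 at $x_4$. So there are at most three.

Among the inputs labelled 1 in $\bar G_v$, none is a prefix of another. Take three of them, with $x_3$ having the longest parent. If a concept is 1 at $x_1$ and $x_2$, at most one of these is a prefix of its sequence $\theta$. Thus $\theta$ is left of $x_1^-$ or $x_2^-$, which forces value 1 at $x_3$. So a star contains at most two, and the claim follows.

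In a constellation of order $k$, let $x_j$ be the input of $z_j$. For $i\ne j$, the claim gives $|T_i\cap G_{x_j}|\le5$, so $\Pr(z_i\in G_{x_j})\le5/k$. The expected number of ordered pairs $i\neq j$ with $z_i\in G_{x_j}$ is therefore at most $5(k-1)$.

On the other hand, some $c=\lceil k/2\rceil$ of the $z_i$ share a label. Order them by the length of their parents. If $v$ is the $l$-th input, each of the $l-1$ earlier examples lies in $G_v\cup\bar G_v$, and at most five lie in $\bar G_v$. Thus there are always at least $\sum_{l=1}^c(l-6)=c(c-11)/2$ such pairs. For $k\ge61$ this is at least $10c>5(k-1)$, a contradiction. Hence $\kappa\le60$, and Theorem 5 gives the upper bound.

*The lower bound.* Let $q$ be the largest integer with $q^{2q+3}\le n$. Then $q=\Theta(\log n/\log\log n)$, and we may assume $q\ge8$. We show that every retentive $P$ has $n\varepsilon_n(P)\ge q/256$. We may assume that $n\varepsilon_n(P)\le q/64$.

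Put $N=8n+1$. Choose $\theta_1,\dots,\theta_q$ independently and uniformly from $[N]$, and extend $\theta$ by ones. Let $v_j=(\theta_1,\dots,\theta_j)$. Let $D_j$ be uniform on the inputs $(\theta_1,\dots,\theta_{j-1},l)$ with $l\in[N]\setminus\{\theta_j\}$, all labelled 0. Let $z_0$ be the one-entry input $(N+1)$, labelled 0.

The task $D$ gives mass $q^{-2j}$ to $D_j$ and mass $1/(8n)$ to $(v_j,1)$, for each $j\le q$. The remaining mass goes to $z_0$. This task is realised by $h_\theta$. Train the method $P'$ of Lemma 2 on it.

Fix $j\le q$ and put $t_j=q^{2j+1}$. Let $C_j$ be the event that the first $t_j$ draws use only $z_0,D_1,\dots,D_j$. Then
$$\Pr(C_j^c)\le t_j\Big(2q^{-2j-2}+\frac q{8n}\Big)\le\frac2q+\frac1{8q}\le\frac38.$$
Lemma 2 gives $e_{t_j}(P',D)\le q^{-2j}/8$. Thus, with probability at least $1/2$, the event $C_j$ holds and $M_{t_j}$ answers 0 on a fresh input from $D_j$. On $C_j$, the value $\theta_j$ affects training only through the indices sampled from $D_j$. Lemma 3 gives
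$$\Pr\big(M_{t_j}(v_j)=0\big)\ge\frac12-\frac n{N-1}=\frac38.$$

The example $(v_j,1)$ occurs among the $n$ draws with probability at most $1/8$. If it does not, then $(v_j,0)$ is realisable together with $z_0$ and all the draws, by changing $h_\theta$ at $v_j$. Lemma 1 now gives $\Pr(M_n(v_j)=0)\ge1/4$.

Summing over $j$, the average of $e_n(P',D)$ is at least $q/(32n)$. Lemma 2 with $t=n$ gives $\varepsilon_n(P)\ge q/(256n)$. ∎

## VII. Discussion

This section considers which methods the results cover, and what they imply for the comparison between optimisation and modelling.

First, "?" can be read as lack of confidence. Let a network with score $s_w$ answer 1 when $s_w(x)\ge1$, answer 0 when $s_w(x)\le-1$, and answer "?" in between. Fitting an example then means having zero hinge loss. The lower bounds apply to any architecture whose state is unchanged by such examples, as in passive-aggressive training [7]. Storing and rehearsing all the examples that had positive loss does not remove them.

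Second, the same loss triggers updates, defines forgetting and measures error. Methods that change state on fitted examples, through weight decay, a step counter or a strictly positive surrogate loss, are outside the model. Forgetting is also understood strictly, as in [1], so one lost example counts. The upper bounds concern the number of examples, and make no claim about computational efficiency or gradient descent.

Finally, the results give a precise form to the advantage of modelling claimed in [1]. A method that stores every example, and uses the one-inclusion predictor on unseen inputs, never forgets and has error at most $d/(n+1)$ [20]. The only resource it has that a retentive method lacks is a record of the examples it already answered correctly. For halfspaces, that record reduces the number of examples needed from order $p/\varepsilon^2$ to order $p/\varepsilon$.

## VIII. Conclusions

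With "I do not know", a loss-driven method can learn any VC class to any prescribed accuracy without forgetting. The constellation number determines the price. When it is infinite, as for halfspaces, the optimal error is of order $1/\sqrt n$ and the accuracy must be chosen before training. When it is finite, one method achieves error $O(\log n/(n\log\log n))$, and this bound cannot be improved in general. No class has an optimal rate strictly between these two.

Two questions remain open. One is which rates between $1/n$ and $\log n/(n\log\log n)$ occur. The other is how the square-root rate improves when each example may be forgotten and relearned a bounded number of times.
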